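# Economic lot-sizing with piecewise linear production costs and linear inventory costs in $\tilde O(T^{m+1})$ time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-item lot-sizing over $T$ periods with backlogging, where the production costs are lower semicontinuous and piecewise linear with a fixed number $m\ge1$ of stationary breakpoints. Ou (2017) solved this problem in $O(T^{m+2}\log T)$ time, and the best bound since then is $O(T^{m+2})$. For linear holding and backlogging costs we give a deterministic algorithm that uses $O(T^{m+1}\log^{m+4}T)$ arithmetic operations. The exponent $m+1$ falls to $r+1$ when the breakpoints are bounded nonnegative integer combinations of $r$ given quantities. The algorithm also accepts piecewise linear concave inventory costs, at a price that depends on their breakpoints. If $q\ge1$ periods have arbitrary concave inventory costs, available only through evaluations, it takes $\tilde O(qT^{m+1})$ time, and we show that this is optimal for deterministic algorithms up to logarithmic factors.

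**Keywords:** Dynamic programming; Economic lot-sizing; Algorithm design; Min-plus convolution

## 1. Introduction

A single item has known demands $d_1,\dots,d_T\ge0$. In period $j$ we produce $X_j$ units at cost $P_j(X_j)$ and end with inventory $I_j$ at cost $H_j(I_j)$. Negative inventory is backlog. The problem, called ELS-PL by Ou (2017), is

$$\text{minimize}\quad \sum_{j=1}^T\big[P_j(X_j)+H_j(I_j)\big]\tag{1}$$

$$\text{subject to}\quad I_j=I_{j-1}+X_j-d_j,\quad X_j\ge0\quad(j=1,\dots,T),\qquad I_0=I_T=0.\tag{2}$$

Each $H_j$ is concave on $(-\infty,0]$ and on $[0,\infty)$, with $H_j(0)=0$. The production costs have common breakpoints $0=B_0<B_1<\dots<B_m$, where $m\ge1$ is fixed, and we put $B_{m+1}=\infty$. The points $\{B_0\},\dots,\{B_m\}$ and the open intervals $(B_{\ell-1},B_\ell)$ are the *pieces*. Each $P_j$ is affine on every piece, and $P_j(0)=0$.

We assume that $P_j$ is lower semicontinuous: its value at a breakpoint does not exceed its one-sided limits there. Without this condition the minimum need not be attained. All costs are finite. A capacity, a minimum order quantity or a ban on backlogging is expressed by a sufficiently large fixed charge. An arithmetic operation, a comparison, an array access and a cost evaluation each take unit time, and $\tilde O$ hides powers of $\log T$.

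The model describes a firm that chooses in every period among several production regimes, such as regular time, overtime, discounted purchases and subcontracting. Ou (2017) solved it in $O(T^{m+2}\log T)$ time, and Papadopoulos (2024) removed the logarithm. The underlying dynamic program has order $T^{m+2}$ states, so further progress requires skipping most of them. Our main theorem does this.

**Theorem 1.** *Fix positive integers $m$, $r$ and $\Delta$. Suppose that:*

1. *we are given a positive vector $g\in\mathbb R^r$ and vectors $\beta_\ell\in\{0,\dots,\Delta\}^r$ with $B_\ell=\beta_\ell\cdot g$ for $\ell=1,\dots,m$;*
2. *outside a given set of $q$ periods, each $H_j$ is piecewise linear, and its breakpoints lie in a given set of $K$ inventory values that contains $0$ and is common to all periods, except for $W$ further given breakpoints in total.*

*Then ELS-PL can be solved deterministically in time*

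$$O\big((K+q+\sqrt W)\,T^{r+1}\log^{r+4}T\big).$$

*In particular, ELS-PL with linear holding and backlogging costs can be solved in $O(T^{m+1}\log^{m+4}T)$ time.*

Condition 1 always holds with $r=m$, $\Delta=1$ and unit vectors $\beta_\ell$. Condition 2 always holds with $q=T$. The bound is smaller than $T^{m+2}$ by a power of $T$ whenever $K+q+\sqrt W\le T^{1-\varepsilon}$ for a fixed $\varepsilon>0$. For instance, inventory costs with a bounded number of arbitrarily placed breakpoints per period give $\tilde O(T^{m+3/2})$.

With linear inventory costs, the capacity reservation model of Lee and Li (2013), which has $m=1$, now takes $\tilde O(T^2)$ time instead of $O(T^3)$. A constant capacity, a constant minimum order quantity and fixed-plus-linear production costs give $m=2$, and hence $\tilde O(T^3)$ instead of $O(T^4)$.

We obtain no gain when $r=m$ and all inventory costs are arbitrary concave functions. The next theorem shows that none is possible, and that the dependence on $q$ is right.

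**Theorem 2.** *Fix $m\ge1$ and let $1\le q\le T$. Every deterministic exact algorithm for ELS-PL needs $\Omega(qT^{m+1})$ evaluations in the worst case if $q$ of the inventory costs are available only through evaluations. This holds even when all other costs are explicit, $K=1$ and $W=0$.*

We illustrate the notation on the following Example A. Let $T=8$ and $d=(2,3,0,9,1,4,0,6)$. Let $P_j(X)$ equal $j+X$ on $(0,3]$, $2j+X$ on $(3,5]$, $3j+X$ on $(5,8]$, and $3j+4X-24$ above $8$. Holding costs $1$ per unit and backlogging costs $2$ per unit. Here $m=3$, but we may take $r=2$, $g=(3,5)$ and $\beta_1,\beta_2,\beta_3=(1,0),(0,1),(1,1)$.

Section 2 reviews earlier work, and Section 3 sets up the dynamic program. Sections 4 and 5 prove Theorems 1 and 2. Section 6 concludes.

## 2. Literature review

Dynamic lot-sizing goes back to Wagner and Whitin (1958). With arbitrary capacities it is NP-hard (Florian, Lenstra & Rinnooy Kan, 1980). Florian and Klein (1971) gave a polynomial algorithm for constant capacity, and Swoveland (1975) extended their structural property to piecewise concave costs. For constant capacity, $O(T^3)$ algorithms are known for concave production and linear holding costs (van Hoesel & Wagelmans, 1996), and for a batch model with backlogging (Van Vyve, 2007).

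Koca, Yaman and Aktürk (2014) solved the problem with $m$ stationary breakpoints and piecewise concave production costs in $O(T^{2m+3})$ time. The bounds of Ou (2017) and Papadopoulos (2024) concern the piecewise linear case. Papadopoulos (2026) used Monge matrix searching to handle piecewise concave costs in $O(T^{m+2}\alpha(T))$ deterministic time, where $\alpha$ is the inverse Ackermann function, or in $O(T^{m+2})$ expected time. Section 3 follows these papers and is not new. Describing production quantities by a few generators, as in condition 1, is also known; see Kulkarni and Bansal (2023) and the additive dimension of Mehiri, Absi and Suzanne (2026).

Section 4 borrows ideas from other areas. Ahmad et al. (2021) speed up linear stencil computations by taking long time steps far from a boundary and short steps near it, and Gregory (2026) treats moving boundaries. We arrange our computation similarly. Their long steps use the Fourier transform, which does not apply to our minimization.

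Our long step is a min-plus convolution with the value function of a multiple-choice knapsack problem in $r$ dimensions. Convolution with a convex function of one variable takes linear time by matrix searching (Aggarwal et al., 1987; see Axiotis & Tzamos, 2019). Our function is in general not separable, because the breakpoints compete for the same periods. We instead extend lexicographically least optimal solutions from a sample of the periods. This is related to the witness propagation and hitting sets of Deng, Mao and Zhong (2023), and to the $\varepsilon$-nets of Haussler and Welzl (1987). Our use of the Steinitz lemma follows Eisenbrand and Weismantel (2020).

## 3. A dynamic program over blocks

Let $D_j=d_1+\dots+d_j$ and $Y_j=X_1+\dots+X_j$. We call $Y_j$ the *level* at time $j$ and write $h_j(y)=H_j(y-D_j)$. Put $B=B_m$ and $\beta_0=0$.

A period is *regular* if it produces one of $B_0,\dots,B_m$. The *count* of a set of regular periods is the sum of the corresponding vectors $\beta_\ell$. A *block* is a plan for periods $u+1,\dots,v$ with $Y_u=D_u$ and $Y_v=D_v$, in which all periods other than one designated period $f$ are regular.

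**Lemma 1** (Swoveland, 1975; Koca et al., 2014). *Some optimal plan is a concatenation of blocks.*

*Proof.* The objective is lower semicontinuous on a compact feasible set. Choose an optimal plan that maximizes the number of regular periods plus the number of periods with zero inventory.

Suppose that $i<j$ are irregular and $I_t\ne0$ for $i\le t<j$. Add $\varepsilon$ to $X_i$ and subtract it from $X_j$. Consider the maximal open interval around $\varepsilon=0$ on which both quantities stay in their pieces and these inventories stay nonzero. This interval is bounded. The cost is concave on it and has an interior minimum, so it is constant. By lower semicontinuity, an endpoint gives an optimal plan, and that plan contradicts our choice. Hence the periods with zero inventory cut the plan into blocks. ∎

Let $V(0)=0$, and let $V(v)$ be the least cost of a concatenation of blocks covering periods $1,\dots,v$. The optimal value is $V(T)$.

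A *forward state* $(u,j,n)$ stands for the regular plans on periods $u+1,\dots,j$ that start at level $D_u$ and have count $n$. Its level is $D_u+n\cdot g$, and $F(u,j,n)$ is the least cost of these plans.

A *backward state* $(v,j,n)$, with $1\le j\le v$, stands for the regular plans on periods $j+1,\dots,v$ that end at level $D_v$ and have count $n$. Its level is $D_v-n\cdot g$, and their least cost is $G(v,j,n)$.

We call $j$ the *time* of a state and $u$ or $v$ its *anchor*. Only attainable counts define states. In Example A, the forward state $(0,2,(1,1))$ has level $8$ and cost $17$, attained by $(X_1,X_2)=(3,5)$.

Splitting the last block at its designated period gives

$$V(v)=\min\big\{V(u)+F(u,f-1,n)+P_f(y-x)+h_f(y)+G(v,f,n')\big\},\tag{3}$$

where $u<f\le v$, and $x\le y$ are the levels of the two states. Minimizations of this form are handled by matrix searching, as in Papadopoulos (2026).

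**Lemma 2.** *Let $\varphi$ be concave on an interval $\pi$. Given pairs $(\xi_i,\alpha_i)$ and numbers $\eta_k$, $N$ in all, we can find all the minima*

$$\min\{\alpha_i+\varphi(\eta_k-\xi_i):\ \eta_k-\xi_i\in\pi\},$$

*together with minimizers, using $O(N\log 2N)$ operations and evaluations of $\varphi$.*

*Proof.* Order the rows $k$ by increasing $\eta_k$ and the columns $i$ by decreasing $\xi_i$. The admissible columns of a row are consecutive, so they split into $O(\log 2N)$ nodes of a balanced binary tree on the columns. Each node, with the rows assigned to it, gives a fully defined matrix.

For $\eta\le\eta'$ and $\xi\ge\xi'$, concavity gives

$$\varphi(\eta-\xi)+\varphi(\eta'-\xi')\le\varphi(\eta-\xi')+\varphi(\eta'-\xi),$$

so this matrix is Monge. The row minima of a Monge matrix can be found in time linear in its number of rows plus columns (Aggarwal et al., 1987). These numbers sum to $O(N\log 2N)$. ∎

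## 4. The improved algorithm

While the level stays in a range where every inventory cost is affine, those costs can be charged to the production quantities. The order of the periods then does not matter. Section 4.1 shows how to cross such a set of periods at a polylogarithmic cost per state. Section 4.2 shows that few states are needed elsewhere. Section 4.3 treats very large lots, and Section 4.4 assembles the algorithm.

### 4.1. Periods whose order does not matter

Let $U$ be a set of at most $T$ periods, with cost functions $Q_j$ that are affine on each piece. An *assignment* on $U$ is a map $\sigma:U\to\{0,\dots,m\}$. Its cost is $\sum_jQ_j(B_{\sigma(j)})$, and its count is $\operatorname{cnt}\sigma=\sum_j\beta_{\sigma(j)}$. Let $A(U)$ be the set of attainable counts, so that $|A(U)|\le(\Delta|U|+1)^r$.

For $k\in A(U)$, let $c_U(k)$ be the least cost of an assignment with count $k$. Let $\sigma_k$ be the lexicographically least assignment with this count and cost, and call it *canonical*. Dynamic programming over the suffixes of $U$ yields all canonical assignments explicitly in $O(|U|^{r+1})$ time. Below, $\|\cdot\|$ is the maximum norm and $C=\Delta(2r\Delta+1)^r$.

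**Lemma 3.**

(a) *Every restriction of a canonical assignment is canonical.*

(b) *Let $f\in U$, and let $\tau$ be canonical on $U\setminus\{f\}$ with count $k$. Then $k\in A(U)$, and for every $S\subseteq U$,*

$$\big\|\operatorname{cnt}(\tau|_{S\setminus\{f\}})-\operatorname{cnt}(\sigma_k|_S)\big\|\le C.$$

*Proof.* (a) Otherwise, replace the restriction by the canonical assignment with the same count. The whole assignment becomes cheaper, or equally cheap and lexicographically smaller.

(b) Extending $\tau$ by $\tau(f)=0$ shows that $k\in A(U)$. Take the vectors $\beta_{\tau(j)}-\beta_{\sigma_k(j)}$ for the periods $j\ne f$ where $\tau$ and $\sigma_k$ differ. No nonempty subfamily sums to zero, since by (a) this would give two different canonical assignments on the same set with the same count.

Append the vector $-\beta_{\sigma_k(f)}$. We now have $p$ integer vectors of norm at most $\Delta$ with sum zero. The Steinitz lemma (Grinberg & Sevast'yanov, 1980) states that vectors in $\mathbb R^r$ of norm at most $\Delta$ and sum zero can be ordered so that all partial sums have norm at most $r\Delta$.

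If $p>(2r\Delta+1)^r$, two of the $p$ partial sums coincide. The family then splits into two nonempty parts of sum zero, and one of them avoids the appended vector. This is impossible. The difference in (b) is a sum of some of the $p$ vectors, so its norm is at most $p\Delta\le C$. ∎

Put

$$\theta=\big\lceil16\,(2r\log_2(\Delta T+1)+1)\big\rceil,\qquad\kappa=2(2\theta\Delta+1)^r=O(\log^rT).$$

The next lemma says that the count on a suitable quarter of the periods almost determines a canonical assignment.

**Lemma 4.** *In $O(|U|^{r+1}\log T)$ time we can find $S\subseteq U$ with $|S|\le|U|/4$ such that, for every vector $k'$, at most $\kappa$ counts $k\in A(U)$ satisfy $\operatorname{cnt}(\sigma_k|_S)=k'$.*

We call such a set a *sample* of $U$.

*Proof.* Assume $U\ne\emptyset$ and start with $S=\emptyset$. Partition the canonical assignments into classes according to their restrictions to $S$. Call an ordered pair of assignments, possibly equal, *active* if both lie in one class with more than $\kappa$ members. Enlarging $S$ never creates an active pair. By Lemma 3(a), equal counts on $S$ imply equal restrictions, so it suffices to eliminate all active pairs.

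Assignments that differ in fewer than $\theta$ periods have counts within $\theta\Delta$ of each other. A given canonical assignment is therefore that close to at most $\kappa/2$ canonical assignments. Hence at least half of the active pairs differ in at least $\theta$ periods.

Suppose there are $\Psi>0$ active pairs. Make one pass through $U$. Add a period to $S$ whenever at least $t=\theta\Psi/(4|U|)$ currently active pairs differ in it, where $t$ stays fixed during the pass. Each addition removes at least $t$ active pairs, so the pass adds at most $4|U|/\theta$ periods.

Let $\Psi'$ pairs be active after the pass. In any one period, fewer than $t$ of them differ. Counting differences in two ways gives $\theta\Psi'/2\le|U|t$, that is, $\Psi'\le\Psi/2$.

Initially $\Psi\le|A(U)|^2$. There are thus at most $2\log_2|A(U)|+1\le\theta/16$ passes, and $|S|\le|U|/4$. Testing a period and refining the classes take $O(|A(U)|)$ time, by counting how often each option occurs in each class. ∎

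Let $\Phi$ be a real table on a finite set $\Omega\subset\mathbb Z^r$. For $z\in\Omega+A(U)$, define

$$(\Phi\oplus U)(z)=\min\{\Phi(n)+c_U(z-n):\ n\in\Omega,\ z-n\in A(U)\}.$$

The *source* of $z$ is the lexicographically least minimizer $n$. All vectors used as indices below have norm $O(T)$. We address them through arrays of size $O(T^r)$, which are allocated once and whose touched entries are cleared after each use.

**Lemma 5.** *After $O(|U|^{r+1}\log T)$ preprocessing that does not depend on $\Phi$, the table $\Phi\oplus U$ and its sources can be computed in $O(\kappa\,|\Omega+A(U)|\log T)$ time.*

*Proof.* The case $U=\emptyset$ is trivial. Otherwise take a sample $S$ of $U$, and compute $\Phi\oplus S$ and its sources recursively.

For each $z'\in\Omega+A(S)$ with source $n$, run through the at most $\kappa$ counts $k\in A(U)$ with $\operatorname{cnt}(\sigma_k|_S)=z'-n$. Propose the pair $(\Phi(n)+c_U(k),\,n)$ for the point $n+k$. Each point retains its lexicographically least proposal.

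To prove correctness, let $z$ have source $n$ in $\Phi\oplus U$. Put $k=z-n$ and $z'=n+\operatorname{cnt}(\sigma_k|_S)$. Let $\tilde n$ be the source of $z'$ in $\Phi\oplus S$. Then, lexicographically,

$$\big(\Phi(\tilde n)+c_S(z'-\tilde n),\ \tilde n\big)\le\big(\Phi(n)+c_S(z'-n),\ n\big).$$

Complete both sides with $\sigma_k|_{U\setminus S}$. The right side becomes the optimal pair for $z$, so $\tilde n=n$. The optimal pair is therefore proposed. Every proposal is attainable, so the optimal pair is retained.

The recursion has depth $O(\log T)$. Since $\beta_0=0$, we have $A(S)\subseteq A(U)$, and each level costs $O(\kappa|\Omega+A(U)|)$. The samples and the lists of counts are built in advance, and their costs decrease geometrically. ∎

We next allow one irregular period. Suppose we have tables $F_u$ on sets $\Omega_u$ and tables $G_v$ on sets $\Omega'_v$, for some anchors $u$ and $v$. A *link* consists of anchors $u$ and $v$, vectors $n\in\Omega_u$ and $n'\in\Omega_v'$, a period $f\in U$, a quantity $X\ge0$ and an assignment $\tau$ on $U\setminus\{f\}$, such that

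$$D_u+(n+\operatorname{cnt}\tau+n')\cdot g+X=D_v.\tag{4}$$

Its cost is $F_u(n)+\operatorname{cost}(\tau)+Q_f(X)+G_v(n')$. Put

$$N=\sum_u|\Omega_u+A(U)|+\sum_v|\Omega'_v+A(U)|.$$

This number is polynomial in $T$.

**Lemma 6.** *After $O(|U|^{r+1}\log T)$ preprocessing that depends only on the $Q_j$, we can find for every $v$ the least cost of a link, together with its $u$, $f$ and $X$, in $O(\kappa N\log^3T)$ total time.*

*Proof.* There are no links if $U=\emptyset$. Otherwise let $S_1$ be a sample of $U_1=U$, let $S_2$ be a sample of $U_2=U\setminus S_1$, and put $R=U\setminus(S_1\cup S_2)$.

For links with $f\in S_1\cup S_2$, replace every $F_u$ by $F_u\oplus R$ and recurse on $S_1\cup S_2$. This set has at most $|U|/2$ periods. The value of $N$ does not grow, because $A(R)+A(S_1\cup S_2)=A(U)$. It remains to treat links with $f\in R$.

*Preprocessing.* For $i=1,2$, let $\mathcal L_i(k')$ list the vectors $k$ for which some canonical $\sigma$ on $U_i$ satisfies

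$$\|\operatorname{cnt}(\sigma|_{S_i})-k'\|\le C\quad\text{and}\quad\|\operatorname{cnt}(\sigma|_R)-k\|\le C.$$

By Lemma 4, each list has $O(\kappa)$ entries. All lists are built by running through the canonical assignments. By Lemma 3, if $f\in R$ and $\tau$ is canonical on $U\setminus\{f\}$, then

$$\operatorname{cnt}(\tau|_{R\setminus\{f\}})\in\mathcal L_i\big(\operatorname{cnt}(\tau|_{S_i})\big)\qquad(i=1,2).\tag{5}$$

Delete from the lists all vectors that are not counts of $|R|-1$ periods. For each count $k$ of $|R|-1$ periods and each piece $\pi$, form the concave function

$$\varphi_{k,\pi}(X)=\min_{f\in R}\{c_{R\setminus\{f\}}(k)+Q_f(X)\},\qquad X\in\pi.$$

To obtain all the tables $c_{R\setminus\{f\}}$, halve $R$ recursively and pass to each half the table of all periods of $R$ outside it. This takes $O(|U|\log T)$ single-period updates, each of cost $O(|U|^r)$. Each $\varphi_{k,\pi}$ is a lower envelope of $|R|$ lines. It is built in $O(|U|\log T)$ time and evaluated in $O(\log T)$ time.

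*Computation.* Compute all tables $F_u\oplus S_1$ and $G_v\oplus S_2$, and fill buckets indexed by counts $k$:

- An entry $z$ of $F_u\oplus S_1$ with source $n$ goes into each bucket $k\in\mathcal L_1(z-n)$, at position $\xi=D_u+(z+k)\cdot g$.
- An entry $z'$ of $G_v\oplus S_2$ with source $n'$ goes into each bucket $k\in\mathcal L_2(z'-n')$, at position $\eta=D_v-z'\cdot g$.

In each nonempty bucket $k$ and for each piece $\pi$, apply Lemma 2 with $\varphi_{k,\pi}$, using the values of the entries of the first kind as the $\alpha_i$. Add the value of the entry of the second kind, and take the minimum for each $v$. Every number obtained is the cost of a link.

*Correctness.* Take a cheapest link for $v$ with $f\in R$. Keep $u$, $f$, $X$ and $n+\operatorname{cnt}\tau+n'$ fixed. Among the cheapest such links, choose one with $(n,n')$ lexicographically least, and take $\tau$ canonical. Put

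$$z=n+\operatorname{cnt}(\tau|_{S_1}),\qquad z'=n'+\operatorname{cnt}(\tau|_{S_2}).$$

The source of $z$ is $n$. Otherwise, substituting the source and its assignment on $S_1$ would lower the cost, or preserve it and lower $n$. Likewise the source of $z'$ is $n'$.

By (5), both entries lie in the bucket $k=\operatorname{cnt}(\tau|_{R\setminus\{f\}})$. By (4), their positions differ by $X$. The computed minimum is therefore at most the cost of this link.

*Time.* The buckets hold $O(\kappa N)$ entries. Lemmas 2 and 5 give $O(\kappa N\log^2T)$ time for each of the $O(\log T)$ levels of the recursion. The preprocessing costs decrease geometrically. ∎

### 4.2. Chains and kept states

A *chain* is a sequence $(C_0,\dots,C_T)$ of closed intervals, possibly empty or unbounded, that is monotone in the following sense. Either $y\le y'$ whenever $y\in C_i$, $y'\in C_j$ and $i<j$, or $y\ge y'$ in all these cases.

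We need a family of $\rho$ chains with two properties:

- One chain is $C_j=\{D_j\}$.
- Each $h_j$ is affine on every interval that avoids the $j$th members of all the chains.

Under condition 2 of Theorem 1, we can take $\rho=O(K+q+\sqrt W)$. A common inventory breakpoint $\gamma$ gives the chain $C_j=\{D_j+\gamma\}$. An exceptional period $j$ gives the chain with $C_j=\mathbb R$ and all other members empty.

For the remaining $W$ breakpoints, sort the corresponding pairs (time, level) by time. Every sequence of length $W$ has a monotone subsequence of length at least $\sqrt W$ (Erdős & Szekeres, 1935). Removing a longest one lowers the square root of the length by at least $1/2$. Repeated removal thus gives at most $2\sqrt W$ chains in $O(W^{3/2}\log W)$ time.

If $W>T^2$, or if this construction would give $\rho>T+1$, we declare all periods exceptional instead. Hence $\rho\le T+1$, and the construction fits within the bound of Theorem 1.

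A *dyadic interval* is $E=[a,b]$, where the length $L=b-a$ is a power of two dividing $a\ge0$. Its *periods* are the $j$ with $a<j\le\min(b,T)$. Its *parent* $E^+$ is the dyadic interval of length $2L$ containing it. The algorithm processes only intervals with $a<T$ and $L\le T$.

For each chain, take the convex hull of its members at the times in $E\cap[0,T]$. Let $J(E)$ be the union of these hulls. Enlarging $E$ enlarges $J(E)$. A *gap* of $E$ is a component of $\mathbb R\setminus J(E)$, and there are at most $\rho+1$ gaps.

On a gap $\Gamma$, each period $j$ of $E$ has $h_j(y)=\mu_j+\lambda_jy$, with coefficients obtained from two evaluations. For $b\le T$, put

$$Q_j(X)=P_j(X)+(\lambda_j+\dots+\lambda_b)X,\qquad\Lambda=\sum_{j=a+1}^b\lambda_j,\qquad\mu=\sum_{j=a+1}^b\mu_j.$$

If $Y_a,Y_b\in\Gamma$, then all intermediate levels lie in $\Gamma$, because production is nonnegative. The periods of $E$ then cost exactly

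$$\sum_{j=a+1}^bQ_j(X_j)+\Lambda Y_a+\mu.\tag{6}$$

In Example A, $J([4,6])=[14,19]$. On the gap $(19,\infty)$ we have $Q_5(X)=P_5(X)+2X$ and $Q_6(X)=P_6(X)+X$. The canonical assignment with count $(1,1)$ produces $(0,8)$ and has cost $34$.

We run the preprocessing of Lemmas 5 and 6 once for each $E\subseteq[0,T]$ and each of its gaps. Since $r\ge1$, the total time is

$$\sum_{L=1,2,4,\dots\le T}O\big((T/L)\,\rho L^{r+1}\log T\big)=O(\rho T^{r+1}\log T).$$

For $j\ge1$, let $L(j)$ be the largest power of two dividing $j$. Let $E(j)=[j-L(j),j+L(j)]$ be the dyadic interval with midpoint $j$.

- A state at time $j$ is *kept* if $j=0$ or its level is within $13L(j)B$ of $J(E(j))$.
- A kept state at an endpoint of $E$ is *relevant to $E$* if its level is within $14LB$ of $J(E^+)$.

We use two observations.

**(O1)** A state at an endpoint of $E$ whose level is within $13LB$ of $J(E^+)$ is kept and relevant to $E$. Indeed, every endpoint $j\ge1$ has $L(j)\ge L$ and $E(j)\supseteq E^+$.

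**(O2)** If the time and the anchor of a state both lie in $E$, then its level is within $LB$ of $J(E)$. Indeed, $J(E)$ contains the cumulative demand at the anchor, and a regular period produces at most $B$.

For an anchor $t$, let $Z(t,E)$ be the set of levels in $[D_t-TB,D_t+TB]$ within $14LB$ of $J(E^+)$. It is a union of at most $\rho$ intervals. Write $|Z(t,E)|$ for their total length, and put

$$s(t,E)=\rho L+|Z(t,E)|/B.$$

**Lemma 7.**

(a) *The sum of $s(t,E)$ over all anchors and processed intervals is $O(\rho T^2\log T)$.*

(b) *There are $O(s(t,E)T^{r-1})$ states with anchor $t$ relevant to $E$.*

(c) *Fix an anchor $t$, a direction (forward or backward) and an endpoint of $E$. Let $\Omega_\Gamma$ contain the counts of the corresponding relevant states with level in the gap $\Gamma$, and let $U$ be the set of periods of $E$. Then $\sum_\Gamma|\Omega_\Gamma+A(U)|=O(s(t,E)T^{r-1})$.*

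*Proof.* (a) Fix $t$ and $L$. There are at most $2T/L$ intervals $E$. Each parent occurs at most twice, and the parents form two families of pairwise disjoint intervals. Within one family, the hulls of one chain have disjoint interiors, by monotonicity. Their total length inside $[D_t-TB,D_t+TB]$ is therefore at most $2TB$.

Widening a hull adds at most $28LB$. Summing over the chains gives $\sum_Es(t,E)=O(\rho T)$. There are $T+1$ anchors and $O(\log T)$ lengths.

(b) We have $B\le r\Delta\max_ig_i$. Fix all coordinates of $n$ except one with the largest $g_i$. This shows that an interval of length $\lambda$ contains $n\cdot g$ for $O((1+\lambda/B)T^{r-1})$ vectors $n\in\{0,\dots,2\Delta T\}^r$. Apply this to the intervals of $Z(t,E)$.

(c) The set $Z(t,E)\setminus J(E)$ consists of at most $2\rho$ intervals, each inside one gap. Adding a vector of $A(U)$ changes a level by at most $LB$. Widen each interval by $LB$ and count as in (b). ∎

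A kept state at time $j\ge1$ is relevant to $[j-L(j),j]$. There are thus only $O(\rho T^{r+1}\log T)$ kept states.

**Lemma 8.** *All kept states and their values $F$ or $G$ can be computed in $O(\rho T^{r+1}\log^{r+2}T)$ time.*

*Proof.* Fix a forward anchor $u$. The state $(u,u,0)$ is kept and has value $0$. For $j=u+1,\dots,T$, generate proposals in two ways.

1. Extend every kept state at time $j-1$ by each regular quantity.
2. For every dyadic $E=[a,j]$ with $a\ge u$ and every gap $\Gamma$ of $E$, take the relevant states at time $a$ with level in $\Gamma$. Add $\Lambda Y_a+\mu$ to their values and apply Lemma 5. Propose the results whose levels lie in $\Gamma$.

Retain the least proposal for each kept state at time $j$. By (6), every proposal is the cost of a plan for its state.

We prove by induction on $j$ that every kept state receives its true value. Take an optimal plan for such a state, and let $y=Y_j$. Let $L\le L(j)$ be the largest power of two such that

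$$L=1\quad\text{or}\quad\operatorname{dist}\big(y,J([j-L,j])\big)>LB.$$

Put $a=j-L$ and $E=[a,j]$. If $L=1$, then $a\ge u$. If $L>1$, then (O2) gives $a>u$, and $Y_a\in[y-LB,y]$ lies in the same gap as $y$. It therefore suffices to show that the plan's state at time $a$ is kept and relevant to $E$.

If $L<L(j)$, then $E^+=[j-2L,j]$. By maximality of $L$, the level $y$ is within $2LB$ of $J(E^+)$. So $Y_a$ is within $3LB$, and (O1) applies.

If $L=L(j)$, then $E^+=E(j)$, so $Y_a$ is within $14LB$ of $J(E^+)$. Either $a=0$, or $L(a)\ge2L$ and $E(a)\supseteq E^+$. Since $14L\le13\cdot2L$, the state is kept and relevant in both cases.

For a backward anchor $v$, process $j=v-1,\dots,1$, using intervals $[j,b]$ with $b\le v$. The term $\Lambda Y_a+\mu$ of (6) is now added after Lemma 5 is applied. The same induction works with $E=[j,j+L]$. Its parent is $[j,j+2L]$ if $L<L(j)$, and $E(j)$ if $L=L(j)$.

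By Lemmas 5 and 7, the convolutions take $O(\kappa\rho T^{r+1}\log^2T)$ time. Each kept state is tested against $O(\log T)$ intervals, and each test is a binary search. These tests and the single-period extensions also fit within the bound. ∎

### 4.3. Large lots

The designated period may produce much more than $B$ and jump from one gap to another. Its cost then lies on the last piece $(B,\infty)$. Let $p_f$ be the slope of $P_f$ on that piece. We prepare a few partial plans to represent this case.

Fix a processed interval $E=[a,b]$ and an anchor $u\le a$. Take the forward states $(u,a,n)$ that are relevant to $E$ and whose levels are more than $LB$ from $J(E)$. Split them into *groups* greedily: a group consists of a lowest remaining state and all remaining states at most $LB$ above it.

There are at most $s(u,E)/L$ groups. Every regular continuation from a given group through periods of $E$ stays in one and the same gap.

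For a group and a period $f$ of $E$, consider the regular plans on periods $u+1,\dots,f-1$ that pass through a state of the group. A *departure record* is one that minimizes its cost minus $p_fY_{f-1}$.

For $b\le T$ and $v\ge b$, group the backward states $(v,b,n)$ in the same way. An *arrival record* is a regular plan on periods $f+1,\dots,v$, passing through a state of the group, that minimizes its cost plus $h_f(Y_f)+p_fY_f$.

For each record we store its anchor, its cost, and its level $Y_{f-1}$ or $Y_f$.

**Lemma 9.** *There are $O(\rho T^2\log T)$ records, and they can be computed in $O(\rho T^{r+1}\log^3T)$ time.*

*Proof.* Each group has at most $L$ records, so Lemma 7(a) bounds their number. Up to a constant, a departure record minimizes

$$F(u,a,n)+\Big(\sum_{j=a+1}^{f-1}\lambda_j-p_f\Big)Y_a+\sum_{t=a+1}^{f-1}\Big[P_t(X_t)+\Big(\sum_{j=t}^{f-1}\lambda_j-p_f\Big)X_t\Big].$$

Up to a constant, an arrival record minimizes

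$$G(v,b,n)+\Big(p_f+\sum_{j=f}^{b}\lambda_j\Big)Y_b+\sum_{t=f+1}^{b}\Big[P_t(X_t)-\Big(p_f+\sum_{j=f}^{t-1}\lambda_j\Big)X_t\Big].$$

In both expressions, the last sum is minimized period by period and does not depend on the anchor or the state. This takes $O(L)$ time for each interval, gap and period $f$, and $O(\rho T^2)$ time in total.

The other terms are minimized by one binary search on the lower convex hull of the group's (level, value) pairs. By Lemma 7, selecting and sorting the states and building the hulls fit within the bound. ∎

### 4.4. The algorithm

First compute the kept states and the records. Then, for $a=0,\dots,T-1$, fix $V(a)$ as the least value proposed for it so far, with $V(0)=0$, and perform two steps.

**Step 1.** Put $f=a+1$. On the left, take the kept forward states at time $a$ and the departure records for period $f$. Each has a level $x$, and its value is $V(u)$ plus its cost. On the right, take the kept backward states at time $f$ and the arrival records for period $f$. Each has a level $y$ and an anchor $v$.

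For each piece, apply Lemma 2 with $\varphi=P_f$. To each minimum add $h_f(y)$ and the cost of the right item, and propose the result for $V(v)$.

**Step 2.** For each dyadic $E=[a,b]\subseteq[0,T]$ and each gap $\Gamma$ of $E$, apply Lemma 6 to the periods of $E$, with

$$F_u(n)=V(u)+F(u,a,n)+\Lambda(D_u+n\cdot g)+\mu,\qquad G_v(n')=G(v,b,n').$$

Use only states that are relevant to $E$ and have their level in $\Gamma$. Propose the cost of the cheapest link for each $V(v)$.

Iteration $a$ reads $V(u)$ only for $u\le a$, and makes proposals only for $v>a$. By (3) and (6), each proposal equals $V(u)$ plus the cost of an actual block. The following lemma therefore shows, by induction on $v$, that all values are correct.

**Lemma 10.** *For every block from $u$ to $v$, some proposal for $V(v)$ is at most $V(u)$ plus the cost of the block.*

*Proof.* Let $f$ be the designated period, and put $x=Y_{f-1}$ and $y=Y_f$. Let $E_L$ be the dyadic interval of length $L$ that has $f$ as a period.

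For $z\in\{x,y\}$, let $L_z$ be the largest power of two $L$ with $\operatorname{dist}(z,J(E_L))>6LB$, and let $L_z=0$ if there is none. By (O2), this inequality forces $E_L$ to start after $u$ when $z=x$, and to end before $v$ when $z=y$. In either case $L<T$, so $L_z$ is well defined. Put $L=\max(L_x,L_y)$.

*Case 1: $L\ge1$ and $y-x\le5LB$.* Write $E=E_L=[a,b]$. Every point of $[x-LB,y+LB]$ is within $6LB$ of both $x$ and $y$. One of these two levels is more than $6LB$ from $J(E)$. Hence the whole interval lies in one gap $\Gamma$.

If $u\ge a$, this interval would contain $D_u\in J(E)$. So $u<a$, and likewise $v>b$. It follows that $Y_a\in[x-LB,x]$ and $Y_b\in[y,y+LB]$, both in $\Gamma$.

Since $2L$ exceeds $L_x$ and $L_y$, both $x$ and $y$ are within $12LB$ of $J(E^+)$. By (O1), the block's forward state at time $a$ and its backward state at time $b$ are kept and relevant to $E$. The block thus gives a link in Step 2.

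*Case 2: $L=0$ or $y-x>5LB$.* If $L_x=0$, then $x$ is within $6B$ of $J(E_1)$. By (O1), the block's forward state at time $f-1$ is kept. We use it as the left item in Step 1 and put $x'=x$.

If $L_x\ge1$, write $E_{L_x}=[a,b]$. Then $u<a$ and $Y_a\in[x-L_xB,x]$. This level is more than $5L_xB$ from $J(E_{L_x})$, and within $13L_xB$ of $J(E_{L_x}^+)$. The block's state at time $a$ therefore belongs to a group. We use that group's departure record for $f$ as the left item, and call its level $x'$. The group has width at most $L_xB$, and both continuations produce between $0$ and $L_xB$. Thus $|x'-x|\le2L_xB$.

Symmetrically, we choose as the right item a kept backward state or an arrival record, with level $y'$ satisfying $|y'-y|\le2L_yB$.

If $L=0$, then $x'=x$ and $y'=y$, and the claim follows from Step 1. Otherwise

$$y'-x'>5LB-4LB\ge B,$$

so both $y-x$ and $y'-x'$ lie in the last piece. On that piece, the cost of a block is a constant plus

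$$\big[\text{cost of periods }u+1,\dots,f-1\ -\ p_fx\big]+\big[\text{cost of periods }f+1,\dots,v\ +\ h_f(y)+p_fy\big].$$

By the definitions of $F$, $G$ and the records, our replacements increase neither bracket. Step 1 makes the required proposal. ∎

**Proof of Theorem 1.** Lemmas 1 and 10 show that the algorithm finds the optimal value.

Over all iterations, Step 1 handles $O(\rho T^{r+1}\log T)$ items, each at cost $O(\log T)$. By Lemma 7, the values of $N$ in all calls of Lemma 6 sum to $O(\rho T^{r+1}\log T)$. Step 2 therefore takes

$$O(\kappa\rho T^{r+1}\log^4T)=O(\rho T^{r+1}\log^{r+4}T)$$

time. This dominates the preprocessing and Lemmas 8 and 9. Finally, $\rho=O(K+q+\sqrt W)$.

To recover a plan, store $u$, $f$ and $X_f$ with the best proposal for each $V(v)$. Given these, a dynamic program over periods and counts recovers an optimal block in $O((v-u)^{r+1})$ time. The blocks of the final plan are disjoint, so recovery takes $O(T^{r+1})$ time. ∎

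**Remark.** The proof also works if, on each piece, $P_j$ is the minimum of a bounded number of given affine functions. Lemmas 1 and 2 use only concavity on the pieces. The envelopes in Lemma 6 still have $O(|R|)$ lines. Records are computed for each line of the last piece, and Case 2 uses the line that attains $P_f(y-x)$.

This covers a fixed number $k$ of machines with stationary capacities and fixed-plus-linear costs, where any subset of the machines may run in a period. The breakpoints are the subset sums of the capacities, so $r=k$ and $\Delta=1$. With linear inventory costs the running time is $\tilde O(T^{k+1})$. Kulkarni and Bansal (2023) give $O(T^{2k+3})$ for this multi-module problem with general concave costs.

## 5. A lower bound for general inventory costs

We construct an instance in which order $T^{m+1}$ different inventory values are all optimal in the exceptional periods. A standard adversary argument then applies.

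**Proof of Theorem 2.** For large $T$, put

$$q'=\min(q,\lfloor T/2\rfloor),\qquad k=\Big\lfloor\frac{T/2-1}{2m+1}\Big\rfloor,\qquad B_\ell=k^\ell\quad(\ell=1,\dots,m).$$

Unless stated otherwise, a period has no demand, no inventory cost, and a large fixed charge $M$ for positive production. The periods come in the following order.

1. There is one period with free production.
2. There are stages $\ell=0,\dots,m$. For $\ell\ge1$, stage $\ell$ starts with $k-1$ *supply periods*, in which $P(X)=k^m|X-k^\ell|$ for $X>0$. Every stage then has $k$ *test periods* with cumulative demands $k^\ell,2k^\ell,\dots,k^{\ell+1}$. The first $k-1$ of these have $H(I)=k^\ell|I|$. The last has a fixed charge $M$ for $I>0$.
3. There are $q'$ exceptional periods, with $H(I)=-I(I+k^{m+1})/q'$ for $I\le0$ and $H(I)=0$ for $I\ge0$.
4. There is one period with free production.

This uses at most $T$ periods, and we put idle periods in front. All costs are nonnegative on feasible plans.

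Consider a plan that pays no charge $M$. Its level $y_\ell$ in the test periods of stage $\ell$ lies in $[0,k^{\ell+1}]$. Define $e_\ell(y)=s(k^\ell-s)$, where $s=y\bmod k^\ell$. This function has period $k^\ell$ and Lipschitz constant $k^\ell$. For $0\le y\le k^{\ell+1}$ there is a constant $c_\ell$ with

$$k^\ell\sum_{i=1}^{k-1}|y-ik^\ell|=c_\ell+e_\ell(y)-e_{\ell+1}(y).$$

Indeed, both sides are continuous and have slope $k^\ell(2i+1-k)$ on $(ik^\ell,(i+1)k^\ell)$.

The exceptional periods together cost $e_{m+1}(y_m)$. With $c=\sum_\ell c_\ell$, the plan therefore costs

$$c+e_0(y_0)+\sum_{\ell=1}^m\big[e_\ell(y_\ell)-e_\ell(y_{\ell-1})+\text{supply cost of stage }\ell\big].$$

The supply cost of stage $\ell$ is at least $k^m$ times the distance from $y_\ell-y_{\ell-1}$ to $k^\ell\mathbb Z$. Each bracket is thus nonnegative. Taking $M=c+1$, we see that every plan costs at least $c$.

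Now let $y\in\{1,\dots,k^{m+1}-1\}$ have base-$k$ digits $n_0,\dots,n_m$. Produce $n_0$ in the first free period, $k^\ell$ in $n_\ell$ supply periods of stage $\ell$, and the remainder in the last period. This plan has $y_m=y$ and costs exactly $c$.

Run the algorithm on this instance. Consider the disjoint open windows of length $1$ centred at the inventory values $y-k^{m+1}$. Suppose that, for some exceptional period $j$, the algorithm never evaluates $H_j$ in one of these windows. Replace $H_j$ on that window by its chord. The function stays concave, its value at the centre falls by $1/(4q')$, and the optimal value falls below $c$.

The algorithm behaves identically on the modified instance, so a reported value is wrong. A reported plan is also wrong, unless its inventory in period $j$ lies in that window. At most one window per exceptional period can therefore be skipped. The algorithm makes at least $q'(k^{m+1}-2)=\Omega(qT^{m+1})$ evaluations. ∎

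## 6. Concluding remarks

For linear holding and backlogging costs, the exponent of ELS-PL falls from $m+2$ to $m+1$. With $q\ge1$ arbitrary concave inventory costs and linear ones elsewhere, its deterministic complexity is $qT^{m+1}$ up to logarithmic factors.

Theorem 2 says nothing about $q=0$, and we do not know whether the exponent $m+1$ is optimal for fully explicit costs. We also do not know whether the term $\sqrt W$ is necessary. Our constants and logarithmic factors are large, and we make no claim about running times in practice.

## References

Aggarwal, A., Klawe, M. M., Moran, S., Shor, P., & Wilber, R. (1987). Geometric applications of a matrix-searching algorithm. *Algorithmica, 2*, 195–208.

Ahmad, Z., Chowdhury, R., Das, R., Ganapathi, P., Gregory, A., & Zhu, Y. (2021). Fast stencil computations using fast Fourier transforms. arXiv:2105.06676.

Axiotis, K., & Tzamos, C. (2019). Capacitated dynamic programming: Faster knapsack and graph algorithms. *ICALP 2019*, 19:1–19:13.

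Deng, M., Mao, X., & Zhong, Z. (2023). On problems related to unbounded SubsetSum: A unified combinatorial approach. *SODA 2023*. arXiv:2202.13484.

Eisenbrand, F., & Weismantel, R. (2020). Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms, 16*(1), Article 5.

Erdős, P., & Szekeres, G. (1935). A combinatorial problem in geometry. *Compositio Mathematica, 2*, 463–470.

Florian, M., & Klein, M. (1971). Deterministic production planning with concave costs and capacity constraints. *Management Science, 18*, 12–20.

Florian, M., Lenstra, J. K., & Rinnooy Kan, A. H. G. (1980). Deterministic production planning: Algorithms and complexity. *Management Science, 26*, 669–679.

Gregory, A. (2026). Fast stencil computations on a single arbitrarily moving interval. arXiv:2609.14879.

Grinberg, V. S., & Sevast'yanov, S. V. (1980). Value of the Steinitz constant. *Functional Analysis and Its Applications, 14*, 125–126.

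Haussler, D., & Welzl, E. (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry, 2*, 127–151.

Koca, E., Yaman, H., & Aktürk, M. S. (2014). Lot sizing with piecewise concave production costs. *INFORMS Journal on Computing, 26*, 767–779.

Kulkarni, K., & Bansal, M. (2023). Exact algorithms for multi-module capacitated lot-sizing problem, and its generalizations with two-echelons and piecewise concave production costs. *IISE Transactions, 55*.

Lee, C.-Y., & Li, X. (2013). Procurement management with capacity reservation; model and bounds as described in Ou (2017, Section 1).

Mehiri, E.-M., Absi, N., & Suzanne, E. (2026). Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

Ou, J. (2017). Improved exact algorithms to economic lot-sizing with piecewise linear production costs. *European Journal of Operational Research, 256*, 777–784.

Papadopoulos, K. (2024). A novel exact algorithm for economic lot-sizing with piecewise linear production costs. arXiv:2403.16314.

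Papadopoulos, K. (2026). Monge matrix searching for lot sizing with piecewise-concave production costs. arXiv:2610.03277.

Swoveland, C. (1975). A deterministic multi-period production planning model with piecewise concave production and holding-backorder costs. *Management Science, 21*, 1007–1013.

van Hoesel, C. P. M., & Wagelmans, A. P. M. (1996). An $O(T^3)$ algorithm for the economic lot-sizing problem with constant capacities. *Management Science, 42*, 142–150.

Van Vyve, M. (2007). Algorithms for single-item lot-sizing problems with constant batch size. *Mathematics of Operations Research, 32*, 594–613.

Wagner, H. M., & Whitin, T. M. (1958). Dynamic version of the economic lot size model. *Management Science, 5*, 89–96.
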